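# Performance Estimation for Decentralized Optimization on Typical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral performance estimation problem (PEP) of Colla and Hendrickx bounds the error of a decentralized method over all symmetric averaging matrices with a given range of eigenvalues. We determine how far this bound improves when the network is typical and the local functions remain worst-case. We treat explicit fixed-coefficient methods and agent-averaged criteria, on smooth convex functions or, under a nondegeneracy condition, Lipschitz convex functions. The horizon is fixed, the dimension is free, and the number of agents tends to infinity.

For a constant matrix there is no improvement: a uniformly random matrix of the spectral class attains the bound in the limit, as does a random regular graph for its own spectral range. For networks built from independent random matchings, which include pairwise gossip, the exact worst-case converges to the value of a new explicit semidefinite program. On one such family with spectral gap $\delta$, the largest stable step-size of DIGing has order $\delta^{3/2}/L$ as $\delta\to0$, while the spectral bound diverges beyond $\delta^2/(2L)$. On the same family, the worst-case of distributed gradient descent diverges at step-sizes that an analysis in expectation accepts.

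## I. Introduction

This paper asks how much of a worst-case guarantee in decentralized optimization is due to exceptional networks. We consider $N$ agents that solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),$$

where only agent $i$ knows $f_i$. They communicate through *averaging matrices* $W_k$, whose rows and columns sum to one. Write $x^k=(x_i^k)_i$ for the local iterates and $g_i^k$ for a (sub)gradient of $f_i$ at $x_i^k$. Two standard methods are distributed gradient descent (DGD) [4],

$$x^{k+1}=W_kx^k-\alpha g^k,$$

and DIGing [5],

$$x^{k+1}=W_kx^k-\alpha y^k,\qquad y^{k+1}=W_ky^k+g^{k+1}-g^k,\qquad y^0=g^0 .$$

Colla and Hendrickx [1] gave two semidefinite programs (SDPs) for the worst-case performance of such methods. Their *exact formulation* takes the matrices as input, and its size grows with $N$. Their *spectral formulation* gives an upper bound over the class $\mathcal W(\lambda^-,\lambda^+)$ of symmetric averaging matrices whose eigenvalues on $\mathbf 1^\perp$ lie in $[\lambda^-,\lambda^+]$. We assume $-1<\lambda^-<\lambda^+<1$.

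In most of their experiments, the bound for the range $[-\lambda,\lambda]$ is attained by

$$W^{(1)}=J-\lambda(I-J),\qquad J=\mathbf 1\mathbf 1^T/N .$$

This matrix is very special: all its nontrivial eigenvalues sit at one end of the range, and its diagonal is negative for large $N$. One may therefore hope that most networks admit much better guarantees.

### A. Contributions

We compute the limit of the exact formulation as $N\to\infty$ on random networks, for all the settings of Definition 1 below. The network is drawn first, and the functions are then the worst ones for that network.

1. **Constant matrix (Theorem 1, Corollary 1).** For a uniformly random matrix in $\mathcal W(\lambda^-,\lambda^+)$, the exact worst-case converges in probability to the spectral bound. The same holds for random regular graphs and their spectral range. Discarding exceptional matrices thus gains nothing in the limit, whatever the method.
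2. **Random matchings (Theorem 2).** When the averaging matrices are built from finitely many independent uniform perfect matchings, the exact worst-case converges in probability to the value of an explicit SDP whose size does not depend on $N$. This is our main result. It covers time-varying matrices, including some that are nonsymmetric or individually disconnected.
3. **Step-sizes (Theorems 3 and 4).** We study a random time-varying family in $\mathcal W(-\lambda,\lambda)$, with $\delta=1-\lambda$ small and with smooth strongly convex functions. The stable step-sizes of DIGing extend to order $\delta^{3/2}$ and no further. Those of DGD remain $O(\delta)$, although each fixed instance with a common minimizer converges in mean square up to order $\delta^{1/2}$.

### B. Related work

Performance estimation originates in [6], [7]. An SDP of size independent of $N$ for the spectral class appears in [2], and we use its separation into average and centered parts. In [3], the spectral bound is shown to be independent of $N$ in many settings. That paper also proves that, at fixed $N$, no Gram-representable constraints describe exactly the consensus steps of the spectral class. The constraints of [1] describe instead operators that may mix coordinates [3], [8], and tightness is checked numerically case by case. The exact optimal rate of DIGing over constant matrices in $\mathcal W(-\lambda,\lambda)$ is obtained in [9] by a small-gain argument, a tool that we also use.

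Random networks are usually analyzed in expectation, with the functions fixed in advance [10], [11]. Theorem 3 shows that this can give a different answer from ours.

Our main probabilistic input is the strong convergence theorem of Bordenave and Collins [12]. Together with Lehner's formula [13], which Kunisky [14] relates to semidefinite programming, it gives the limiting extreme eigenvalues of linear combinations of random matchings with matrix coefficients. The projections and the averaging argument of Section III-C come from the classical amenability of the action of a free group on its boundary [15], [16]. We turn these ideas into interpolation conditions for PEP, and we show that every feasible point is approached by convex local functions on the given network.

## II. General PEP setting

For local vectors $z=(z_i)_{i\le N}$, let $\bar z$ be their average and let $z_\perp=(z_i-\bar z)_i$. We use the scalar product $\langle z,z'\rangle_N=\frac1N\sum_i z_i^Tz_i'$, so that $\|z\|_N^2=\|\bar z\|^2+\|z_\perp\|_N^2$. We normalize the minimizer to $x^*=0$ and take $f_i(0)=0$.

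**Definition 1 (Setting).** A setting consists of the following items, none of which depends on $N$ or $d$.

(i) *A class of functions* $\mathcal F$. It is either $\mathcal F_{\mu,L}$, the $\mu$-strongly convex and $L$-smooth functions with $0\le\mu<L<\infty$, or $\mathcal F_R$, the convex functions with subgradients bounded by $R>0$.

(ii) *A method*, given as a list $z^1,\dots,z^n$ of local variables. The list starts with $x^*=0$, subgradients $g_i^*\in\partial f_i(0)$ with $\bar g^*=0$, and the initial point $x^0$. Each later variable $z^b$ is one of the following:

- a fixed linear combination of earlier variables;
- a (sub)gradient $z_i^b\in\partial f_i(z_i^a)$, with $a<b$;
- a consensus step $z^b=W_kz^a$, with $a<b$ and a prescribed $k\in\{1,\dots,m\}$;
- an exact average $z^b=Jz^a$, with $a<b$.

The *query points* are $x^*$ and the variables at which a (sub)gradient is taken.

(iii) *Initial conditions* $\|x^0\|_N\le D$ with $D>0$, and optionally $x^0_\perp=0$. For $\mathcal F_{\mu,L}$ we also impose $\|g_\perp\|_N\le E$, where $g$ is either $g^*$ or the gradient at $x^0$.

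(iv) *A criterion* $\mathcal P$, which is a linear function of the *data*

$$\bar G_{ab}=(\bar z^a)^T\bar z^b,\qquad G_{ab}=\langle z^a_\perp,z^b_\perp\rangle_N,\qquad F^a=\frac1N\sum_if_i(z_i^a),$$

where $F^a$ is defined for the query points.

(v) *Nondegeneracy, for $\mathcal F_R$ only.* For some $h>0$, the query points are pairwise distinct when a single agent runs the method on $hx^2/2$ from $x^0=1$.

The DGD and DIGing problems of [1] are settings in this sense. Exact averages allow criteria such as $f(x_{\rm av})-f(x^*)$, where $x_{\rm av}$ averages over agents and iterations. For DGD with this criterion, the query points in (v) are $0$, the powers $t^k$ with $k<K$, and $(1+t+\dots+t^K)/(K+1)$, where $t=1-\alpha h$. These polynomials are distinct, so (v) holds.

We write $w(W_1,\dots,W_m)$ for the supremum of $\mathcal P$ over all dimensions and all executions with the given matrices. This is the value of the exact formulation of [1].

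To eliminate $N$, associate with $\bar G,G\succeq0$ the vectors

$$\zeta^a=(\bar\zeta^a,\zeta_\perp^a)=(\bar G^{1/2}e_a,\ G^{1/2}e_a)\in\mathbb R^n\times\mathbb R^n .$$

Let $\mathcal D$ be the set of triples $(\bar G,G,F)$ for which these vectors, taken in place of the $z^a$, satisfy the following conditions.

- The normalizations, the equation $\bar g^*=0$, the linear combinations and the initial conditions hold.
- Each consensus step and each exact average has $\bar\zeta^b=\bar\zeta^a$. Each exact average also has $\zeta^b_\perp=0$.
- The query points $x^a$, their gradients $g^a$ and the values $F^a$ satisfy the interpolation inequalities of $\mathcal F$.

For $\mathcal F_{\mu,L}$, these inequalities are

$$F^a-F^b-(g^b)^T(x^a-x^b)\ \ge\ \frac\mu2\|x^a-x^b\|^2+\frac{\|g^a-g^b-\mu(x^a-x^b)\|^2}{2(L-\mu)}. \tag{1}$$

They hold if and only if a function of the class interpolates the data [7, Theorem 4]. For $\mathcal F_R$, the right-hand side of (1) is replaced by $0$, and we add $\|g^a\|^2\le R^2$.

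All these conditions are affine in $(\bar G,G,F)$. Averaging the inequalities over the agents shows that the data of every execution lie in $\mathcal D$. A network model is then described by a set $\mathcal C$ of admissible matrices $G$, and we put

$$\operatorname{val}(\mathcal C)=\sup\{\mathcal P(\bar G,G,F):\ (\bar G,G,F)\in\mathcal D,\ G\in\mathcal C\}.$$

Let $X_k$ and $Y_k$ have as columns the inputs $\zeta_\perp^a$ and the outputs $\zeta_\perp^b$ of the steps that use $W_k$. The *spectral cone* $\mathcal C_{\rm spec}$ is defined by

$$X_k^TY_k=Y_k^TX_k,\qquad (Y_k-\lambda^-X_k)^T(Y_k-\lambda^+X_k)\preceq0\qquad(k=1,\dots,m). \tag{2}$$

By [8, Theorem 3.3], (2) holds if and only if $Y_k=M_kX_k$ for symmetric matrices $M_k$ with spectrum in $[\lambda^-,\lambda^+]$. We set $w_{\rm spec}=\operatorname{val}(\mathcal C_{\rm spec})$.

*Remark.* For every $N\ge2$, $w_{\rm spec}$ is the spectral worst-case of [1]. Averaging over agents maps a feasible point of their SDP to one of ours. Conversely, take unit vectors $u_1,\dots,u_N$ with zero sum, and give agent $i$ the variables $(\bar\zeta^a,u_i\otimes\zeta_\perp^a)$ and the values $F^a$.

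## III. Representing typical networks in PEP

### A. From Gram matrices to instances

Fix a setting and a sequence, indexed by $N\to\infty$, of tuples $(W_1,\dots,W_m)$ of averaging matrices with bounded norms.

The data of all executions are then bounded independently of $N$ and $d$. This follows by induction along the list of variables. For $\mathcal F_{\mu,L}$, one uses $\|g^*\|_N\le E+LD$ and the Lipschitz continuity of the gradients. Since $\mathcal D$ is closed,

$$\limsup_{N\to\infty} w\le\operatorname{val}(\mathcal C) \tag{3}$$

whenever $\mathcal C$ contains all limit points, as $N\to\infty$, of the matrices $G$ of executions.

Lower bounds require more, because each agent must satisfy the interpolation inequalities separately.

**Definition 2 (Realizable matrix).** A matrix $G\succeq0$ is *realizable* if, for every $\varepsilon>0$ and all large $N$, there are local vectors $v^1,\dots,v^n$, in some dimension, such that

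$$\frac1N\sum_i\big|(v_i^a)^Tv_i^b-G_{ab}\big|\le\varepsilon\quad\text{and}\quad\|\bar v^a\|\le\varepsilon\qquad\text{for all }a,b,$$

and $\|v^b-W_kv^a\|_N\le\varepsilon$ for every consensus step $z^b=W_kz^a$.

**Lemma 1 (Lifting).** *If $(\bar G,G,F)\in\mathcal D$ and $G$ is realizable, then $\liminf_N w\ge\mathcal P(\bar G,G,F)$.*

*Proof.* We first find an interpolating function $\varphi\in\mathcal F$ on $\mathbb R^{2n}$ with a Lipschitz gradient. For $\mathcal F_{\mu,L}$, it exists by (1).

For $\mathcal F_R$, scale down the single-agent execution of Definition 1(v). This gives a point $(\bar G^\circ,0,F^\circ)\in\mathcal D$ at which all convexity inequalities between different query points are strict. We may replace our point by a convex combination that gives arbitrarily small positive weight to this one. Indeed, $\mathcal P$ is continuous, and nonnegative multiples of $G$ are realizable. The function $\max_a\{F^a+(g^a)^T(x-x^a)\}$ then equals its $a$-th piece near $x^a$. Convolving it with a smooth even probability density of small support gives $\varphi$. We put $\mu=0$ in this case.

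Next, take vectors as in Definition 2, with $\varepsilon\le1$ and dimension at least $n$. The constants in $O(\cdot)$ below do not depend on $N$, $\varepsilon$ or the dimension. Write the polar decomposition

$$V_i=[v_i^1\cdots v_i^n]=O_i(V_i^TV_i)^{1/2},\qquad O_i^TO_i=I_n .$$

The Powers–Størmer inequality [17] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$, where $\|\cdot\|_*$ is the nuclear norm. It gives

$$\frac1N\sum_i\|V_i-O_iG^{1/2}\|_F^2\le n^2\varepsilon .$$

Let $T_i=\operatorname{diag}(I_n,O_i)$ and $\hat z_i^a=T_i\zeta^a$. At every agent, these vectors have Gram matrix $\bar G+G$ and satisfy the linear combinations exactly. The average of $\hat z^a$ is $(\bar\zeta^a,0)+O(\sqrt\varepsilon)$. Consensus steps and exact averages hold up to $O(\sqrt\varepsilon)$ in $\|\cdot\|_N$.

Define

$$\varphi_i(x)=\varphi(T_i^Tx)+\frac\mu2\|x-T_iT_i^Tx\|^2 .$$

Then $\varphi_i\in\mathcal F$, $\varphi_i(T_i\zeta)=\varphi(\zeta)$ and $\nabla\varphi_i(T_i\zeta)=T_i\nabla\varphi(\zeta)$. In particular, $\chi=\frac1N\sum_i\nabla\varphi_i(0)$ is $O(\sqrt\varepsilon)$. Set

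$$f_i(x)=\kappa\,(\varphi_i(x)-\chi^Tx),$$

with $\kappa=1$ for $\mathcal F_{\mu,L}$ and $\kappa=R/(R+\|\chi\|)$ for $\mathcal F_R$. These functions belong to $\mathcal F$, and $0$ minimizes their sum.

Start the method from $\hat x^0$. The initial conditions hold exactly, because the $T_i$ are isometries and the centered part of $\hat z^a$ has norm at most $\|\zeta^a_\perp\|$. The gradients $\nabla f_i$ are uniformly Lipschitz and the matrices have bounded norms. By induction along the list, the actual variables therefore satisfy $\|z^a-\hat z^a\|_N=O(\sqrt\varepsilon)$. Their Gram matrices and averaged function values are within $O(\sqrt\varepsilon)$ of $(\bar G,G,F)$. Letting $\varepsilon\to0$ concludes the proof. ∎

### B. A constant averaging matrix

The spectral bound is attained when almost all agents see the same spectral distribution and this distribution fills the range.

**Theorem 1 (Attainment of the spectral bound).** *Let $W$ run through a sequence of symmetric averaging matrices with $N\to\infty$. Assume that:*

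*(a) the eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[\lambda^--o(1),\lambda^++o(1)]$;*

*(b) for a probability measure $\nu$ with support $[\lambda^-,\lambda^+]$, and for every polynomial $p$,*

$$\frac1N\sum_i\Big|p(W)_{ii}-\int p\,d\nu\Big|\to0 .$$

*Then $w(W)\to w_{\rm spec}$ in every setting with $m=1$.*

*Proof.* By (a), executions satisfy (2) with a range enlarged by $o(1)$. Hence (3) gives the upper bound. By Lemma 1, it remains to realize each $G\in\mathcal C_{\rm spec}$.

Let $Y_1=MX_1$, where $M$ has an orthonormal basis of eigenvectors $u_1,\dots,u_n$ with eigenvalues $\theta_j\in[\lambda^-,\lambda^+]$. Fix $\varepsilon>0$. Each $\theta_j$ lies in the support of $\nu$, and polynomials are dense in $L^2(\nu)$. We can thus choose polynomials $p_j$ with

$$\int p_j^2\,d\nu=1,\qquad\int(t-\theta_j)^2p_j(t)^2\,d\nu(t)\le\varepsilon^2 .$$

Put $c_{aj}=u_j^T\zeta^a_\perp$ and

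$$v_i^a=\big(c_{a1}\,p_1(W)e_i,\ \dots,\ c_{an}\,p_n(W)e_i\big)\in\mathbb R^{nN}.$$

Then $(v_i^a)^Tv_i^b=\sum_jc_{aj}c_{bj}\,p_j^2(W)_{ii}$. By (b), its distance to $G_{ab}$ tends to zero on average over $i$. The $j$-th block of $\bar v^a$ is $c_{aj}p_j(1)\mathbf 1/N$, so $\|\bar v^a\|\to0$. For a consensus step, $c_{bj}=\theta_jc_{aj}$, and therefore

$$\|Wv^a-v^b\|_N^2=\sum_j\frac{c_{aj}^2}{N}\operatorname{tr}\big((W-\theta_jI)^2p_j^2(W)\big)\le\varepsilon^2G_{aa}+o(1).$$

Since $\varepsilon$ is arbitrary, $G$ is realizable. ∎

**Corollary 1.** *In every setting with $m=1$, $w(W)\to w_{\rm spec}$ in probability in each of the following cases:*

*(i) $W$ is uniformly distributed on the convex body $\mathcal W(\lambda^-,\lambda^+)$;*

*(ii) $W=A/q$, where $A$ is the adjacency matrix of a uniformly random $q$-regular graph, $q\ge3$ is fixed, and $\lambda^+=-\lambda^-=2\sqrt{q-1}/q$.*

*Proof.* It suffices to prove (a) and (b) in probability. They amount to countably many limits, so every subsequence then has a further subsequence along which they hold almost surely.

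In case (i), (a) holds by definition. The eigenvalues on $\mathbf 1^\perp$ have density proportional to $\prod_{j<l}|\theta_j-\theta_l|$, and the eigenvectors form an independent Haar-distributed basis. The eigenvalues thus form a Jacobi ensemble, whose empirical distribution converges in probability to the arcsine law on $[\lambda^-,\lambda^+]$ [18, Theorem 1.1]. Given the eigenvalues,

$$p(W)_{ii}=\frac{p(1)}N+\Big(1-\frac1N\Big)\sum_jp(\theta_j)u_j^2,$$

where $u$ is uniform on the unit sphere of $\mathbb R^{N-1}$. The sum has mean $\frac1{N-1}\sum_jp(\theta_j)$ and variance $O(1/N)$. This proves (b).

In case (ii), (a) is Friedman's theorem [19]. For any fixed radius, the proportion of vertices whose neighborhood is a tree tends to one in probability. If the radius exceeds $\deg p$, such vertices have $p(W)_{ii}=\int p\,d\nu$. Here $\nu$ is the rescaled Kesten–McKay law, whose support is $[\lambda^-,\lambda^+]$ [20]. ∎

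Consequently, no guarantee asymptotically smaller than $w_{\rm spec}$ can hold on any fixed positive fraction of the volume of the spectral class.

### C. Averaging matrices built from random matchings

Let $N$ be even, and let $P_1,\dots,P_m$ be the permutation matrices of perfect matchings of the agents. In a step $y=P_kx$, each agent receives the vector of its partner. We assume $m\ge2$, adding an unused matching if necessary.

We study settings whose consensus steps use $P_1,\dots,P_m$. Since methods may form linear combinations, this covers every averaging matrix that is a fixed linear combination of $J$ and of products of the $P_k$. Examples are:

- pairwise gossip, $(I+P_k)/2$;
- regular multigraphs, $(P_1+\dots+P_q)/q$;
- directed networks, such as $(I+P_1P_2)/2$.

Matchings may be renewed or reused in any prescribed pattern.

Suppose that the steps using $P_k$ have input indices $a_1,\dots,a_j$ and output indices $b_1,\dots,b_j$. Define the lists

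$$I_k=(a_1,\dots,a_j,b_1,\dots,b_j),\qquad I_k'=(b_1,\dots,b_j,a_1,\dots,a_j).$$

Let $A[I]$ denote the matrix formed by the rows and columns of $A$ listed in $I$, in that order. The *gossip cone* $\mathcal C_{\rm gos}$ is the set of matrices $G$ that admit a decomposition

$$\boxed{\,G=\sum_{k=1}^mG_k,\qquad G_k\succeq0,\qquad G_k[I_k]=(G-G_k)[I_k']\quad(k=1,\dots,m).\,} \tag{4}$$

This cone is convex, and it is closed because $0\preceq G_k\preceq G$. The number $w_{\rm gos}=\operatorname{val}(\mathcal C_{\rm gos})$ is the value of an SDP with $m+1$ semidefinite blocks of order $n$.

**Theorem 2 (Exact limit for random matchings).** *Let $P_1,\dots,P_m$ be independent uniformly random perfect matchings. In every setting,*

$$w(P_1,\dots,P_m)\to w_{\rm gos}\qquad\text{in probability as }N\to\infty .$$

Before proving the theorem, we identify the operators that (4) interpolates.

*Notations.* Let $\Gamma$ be the group generated by $s_1,\dots,s_m$ with the only relations $s_k^2=1$. Its elements are the reduced words $\omega$, those with no two equal consecutive letters, and $|\omega|$ denotes the length. The group acts on the agents through the matchings, with $(P_kx)_i=x_{s_ki}$. It acts on $\ell^2(\Gamma)$ by $(S_kv)(\omega)=v(s_k\omega)$.

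A *ping-pong system* on a real Hilbert space consists of symmetric involutions $\pi_1,\dots,\pi_m$ and orthogonal projections $Q_1,\dots,Q_m$ such that

$$\sum_kQ_k=I,\qquad \pi_kQ_k\pi_k=I-Q_k . \tag{5}$$

The operators $S_k$ belong to such a system. Fix the infinite word $\xi=s_1s_2s_1s_2\cdots$, and let $Q_k$ retain the coordinates $\omega$ for which the reduced form of $\omega\xi$ starts with $s_k$. Exactly one of $\omega\xi$ and $s_k\omega\xi$ starts with $s_k$, so (5) holds.

**Lemma 2 (Interpolation).** *We have $G\in\mathcal C_{\rm gos}$ if and only if $G$ is the Gram matrix of vectors $\psi^1,\dots,\psi^n$ in a ping-pong system, with $\psi^b=\pi_k\psi^a$ for every step $z^b=P_kz^a$.*

*Proof.* Given such vectors, let $G_k$ be the Gram matrix of the $Q_k\psi^a$. The involution $\pi_k$ maps the vectors listed in $I_k$ to those listed in $I'_k$. Hence (5) implies (4).

Conversely, assume (4). Write each $G_k$ as the Gram matrix of vectors $\psi^{a,k}$ in an infinite-dimensional separable Hilbert space $H_k$. Let $H=\bigoplus_kH_k$, let $Q_k$ project onto $H_k$, and put $\psi^a=\sum_k\psi^{a,k}$. For the steps $z^b=P_kz^a$, consider the assignments

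$$Q_k\psi^a\mapsto(I-Q_k)\psi^b,\qquad Q_k\psi^b\mapsto(I-Q_k)\psi^a .$$

By (4), they preserve all scalar products. Both $H_k$ and $H_k^\perp$ are infinite-dimensional and separable, so the assignments extend to a surjective isometry $U_k:H_k\to H_k^\perp$. Let $\pi_k$ equal $U_k$ on $H_k$ and $U_k^{-1}$ on $H_k^\perp$. It is a symmetric involution satisfying (5), and $\pi_k\psi^a=(I-Q_k)\psi^b+Q_k\psi^b=\psi^b$. ∎

*Example.* For a unit vector $\psi$, put $t_k=\|Q_k\psi\|^2$. By (5),

$$|\langle\psi,\pi_k\psi\rangle|=2|\langle Q_k\psi,\pi_k(I-Q_k)\psi\rangle|\le2\sqrt{t_k(1-t_k)} .$$

Since $\sum_kt_k=1$, the Cauchy–Schwarz inequality gives, for any set $\mathcal K$ of $j\ge2$ indices,

$$\Big\|\sum_{k\in\mathcal K}\pi_k\Big\|\le2\sqrt{j-1}. \tag{6}$$

The linear equations (4) thus encode the familiar spectral radius of the regular tree.

*Proof of Theorem 2.* Independent uniform matchings have the following two properties, in probability.

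- **(G1)** Every word $\omega\ne1$ fixes a proportion $o(1)$ of the agents.
- **(G2)** Every noncommutative polynomial $p$ with square matrix coefficients satisfies $\|p(P)|_{\mathbf 1^\perp}\|\le\|p(S)\|+o(1)$.

Both follow from the strong asymptotic freeness theorem [12, Theorem 3], which asserts convergence of the normalized traces and of the norms of scalar polynomials. As in Corollary 1, passing to subsequences reduces the problem to a deterministic sequence with these limits. Matrix coefficients in (G2) are then automatic. Indeed, the scalar statement defines a $*$-homomorphism from the $C^*$-algebra generated by the $S_k$ to the algebra of bounded matrix sequences modulo null sequences, and such a map is completely contractive.

*Upper bound.* Let $G$ be a limit of centered Gram matrices of executions. Extend the list of centered variables by all the vectors $P_kz_\perp^a$. Along a subsequence, the Gram matrices $\hat G^{(N)}$ of these $n(m+1)$ vectors converge to a matrix $\hat G$. Let $\hat{\mathcal C}$ be the cone (4) for the extended list, with the steps $z^a\mapsto P_kz^a$ for all $a$ and $k$.

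Suppose that $\hat G\notin\hat{\mathcal C}$. Then a symmetric matrix $C$ satisfies $\langle C,\hat G\rangle>0$ and $\langle C,\cdot\rangle\le0$ on $\hat{\mathcal C}$. Split $C$ into $n\times n$ blocks $C_{kl}$ with $0\le k,l\le m$, put $S_0=I$, and define the symmetric operator

$$p(S)=\sum_{k,l}C_{kl}\otimes S_kS_l .$$

For $v\in\ell^2(\Gamma)^n$, the number $\langle v,p(S)v\rangle$ is the scalar product of $C$ with the extended Gram matrix of $v$. That matrix lies in $\hat{\mathcal C}$ by Lemma 2. Hence $p(S)\preceq0$.

With $t=\sum_{k,l}\|C_{kl}\|$, we get $\|tI+p(S)\|\le t$. By (G2), $p(P)\preceq o(1)I$ on centered vectors. Applying this to each of the $d$ coordinates of the execution yields

$$\langle C,\hat G^{(N)}\rangle\le o(1)\sum_a\|z^a_\perp\|_N^2\to0,$$

which is a contradiction.

So $\hat G=\sum_l\hat G_l$ as in (4). For a step $z^b=P_kz^a$ of the method, the coefficient vector of $z^b-P_kz^a$ lies in the kernel of $\hat G$, and hence in that of every $\hat G_l\succeq0$. In each $\hat G_l$, the row and column of $P_kz^a$ therefore equal those of $z^b$. The leading $n\times n$ blocks of the $\hat G_l$ thus satisfy (4) for $G$. Inequality (3) gives $\limsup w\le w_{\rm gos}$.

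*Lower bound.* By Lemma 1, it suffices to realize each $G\in\mathcal C_{\rm gos}$. Take vectors $\psi^a$ in a space $H$ as in Lemma 2. We transfer them first to $\Gamma$ and then to the network.

For a word $\omega$, let $\pi_\omega$ be the corresponding product of the $\pi_k$. For a reduced word $\omega=\omega's_k$, define the projection $Q_\omega=\pi_{\omega'}Q_k\pi_{\omega'}^{-1}$. By (5),

$$\sum_{l\ne k}Q_{\omega s_l}=\pi_{\omega'}\pi_k(I-Q_k)\pi_k\pi_{\omega'}^{-1}=Q_\omega .$$

By induction, $\sum_{|\omega|=t}Q_\omega=I$ for every $t\ge1$. Moreover, when neither $\omega$ nor $s_k\omega$ is empty, these two words have the same last letter, and the definition gives

$$\pi_kQ_\omega\pi_k=Q_{s_k\omega}. \tag{7}$$

Fix an integer $B\ge2$. Define $\Phi:H\to\ell^2(\Gamma;H)$ by

$$(\Phi\psi)(\omega)=B^{-1/2}\,\pi_\omega^{-1}Q_\omega\psi\qquad\text{for }1\le|\omega|\le B,$$

and by zero for other words. Each length from $1$ to $B$ carries squared norm $\|\psi\|^2/B$, so $\Phi$ is a linear isometry.

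By (7), $(\Phi\pi_k\psi)(\omega)=(\Phi\psi)(s_k\omega)$ whenever both $|\omega|$ and $|s_k\omega|$ lie in $[1,B]$. If exactly one of these lengths lies in $[1,B]$, it equals $1$ or $B$. Therefore

$$\|\Phi\pi_k\psi-S_k\Phi\psi\|^2\le\frac4B\|\psi\|^2 . \tag{8}$$

For a finitely supported $u:\Gamma\to H$, define local vectors

$$(\Lambda u)_i=\sum_\omega e_{\omega^{-1}i}\otimes u(\omega)\in\mathbb R^N\otimes H .$$

They have three properties.

1. The substitution $\omega\mapsto s_k\omega$ gives $P_k\Lambda u=\Lambda S_ku$.
2. Each $(\Lambda u)_i$ has norm at most $\sum_\omega\|u(\omega)\|$. Their average is $(\mathbf 1/N)\otimes\sum_\omega u(\omega)$, whose norm is $O(N^{-1/2})$.
3. By (G1), for all but $o(N)$ agents $i$, the map $\omega\mapsto\omega^{-1}i$ is injective on the words of length at most $B+1$. For these agents, $u\mapsto(\Lambda u)_i$ is an isometry on the functions supported on such words.

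Set $v^a=\Lambda\Phi\psi^a$. For each $N$, these vectors lie in a finite-dimensional space. By properties 2 and 3, their averages tend to zero and their local Gram matrices are bounded. Moreover, all but $o(N)$ of these Gram matrices equal $G$. For a step $z^b=P_kz^a$, the three properties and (8) give

$$\|v^b-P_kv^a\|_N^2\le\frac{4G_{aa}}B+o(1).$$

Since $B$ is arbitrary, $G$ is realizable. ∎

*Remark.* The lower bound uses only (G1). In every setting, no sequence of matchings satisfying (G1) has a smaller limiting worst-case than independent random matchings.

## IV. Demonstration on two methods

We now measure the improvement over the spectral bound on a test family. Fix $\lambda\in(0,1)$ and put $\delta=1-\lambda$. We index the matchings from $0$ and use a new one at each of $K\ge2$ iterations:

$$W_k=\lambda P_k+(1-\lambda)J,\qquad k=0,\dots,K-1. \tag{9}$$

These matrices are nonnegative and belong to $\mathcal W(-\lambda,\lambda)$. Like $W^{(1)}$, each multiplies the norm of every centered vector by exactly $\lambda$. The contraction of single matrices or of their products, in the worst case or in expectation, therefore cannot distinguish (9) from $W^{(1)}$.

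We take $\mathcal F_{\mu,L}$ with $0<\mu<L$ and the criterion $\|x^K\|_N^2$. The initial conditions are $\|x^0\|_N\le D$ and $\|g^0_\perp\|_N\le E$, with $D,E>0$, as in the DIGing analysis of [1]. We write $w_{\rm gos}(K)$ for the limiting worst-case on (9), and $w_{\rm spec}(K)$ for the spectral bound over time-varying matrices in $\mathcal W(-\lambda,\lambda)$. Put

$$\rho=1-\alpha\mu,\qquad c=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad D_0=\min(D,E/L).$$

For lower bounds, we run the method in $\ell^2(\Gamma)$, replacing $P_k$ by $S_k$ and $J$ by $0$. The function is $\frac12\langle x,Ax\rangle$ with $\mu I\preceq A\preceq LI$, and $x^0$ is $D_0$ times the indicator of the empty word. We call this a *tree execution*. Its data, with $\bar G=0$, lie in $\mathcal D$, and $G\in\mathcal C_{\rm gos}$ by Lemma 2. Hence $w_{\rm gos}(K)\ge\|x^K\|^2$.

For upper bounds, assume $\alpha L\le1$. Define

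$$e^k=g^k-g^*-cx^k,\qquad \Delta^k=r^2\|x_\perp^k\|_N^2-\|e_\perp^k\|_N^2 .$$

Smoothness and strong convexity give $\|e^k\|_N\le r\|x^k\|_N$, that is, $\|\bar e^k\|^2\le r^2\|\bar x^k\|^2+\Delta^k$. Both methods satisfy

$$\bar x^{k+1}=\bar x^k-\alpha\bar g^k=(1-\alpha c)\bar x^k-\alpha\bar e^k .$$

The Cauchy–Schwarz inequality with weights $1-\alpha c$ and $\alpha r$, whose sum is $\rho$, yields

$$\|\bar x^{k+1}\|^2\le\rho\Big((1-\alpha c)\|\bar x^k\|^2+\frac\alpha r\|\bar e^k\|^2\Big)\le\rho^2\|\bar x^k\|^2+\frac{\rho\alpha}r\Delta^k . \tag{10}$$

### A. Distributed gradient descent

The spectral bound of DGD stays bounded in $K$ when $\alpha L<\delta$, since each iteration then contracts distances by a factor $\max(\rho,\lambda+\alpha L)<1$. It diverges when $\alpha L>\delta$, as $W^{(1)}$ and $f_i(x)=Lx^2/2$ show. On the networks (9), this threshold improves by a factor of at most $4L/(L-\mu)$.

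**Theorem 3 (DGD).** *Consider DGD with the matrices (9).*

*(i) We have $w_{\rm gos}(K)\ge D_0^2\big(\lambda+\alpha(L-\mu)/4\big)^{2K}$. This bound is approached by instances whose local functions have a common minimizer.*

*(ii) Fix $N$, an initial point, and functions in $\mathcal F_{\mu,L}$ with a common minimizer, and then draw the matchings. If $\frac N{N-1}(\lambda^2+\alpha^2L^2)<1$, then $\mathbb E\|x^K\|_N^2\to0$ geometrically.*

*Proof.* (i) Let $\omega_k=s_{k-1}\cdots s_0$. Let $A_0$ be the adjacency operator of the path $\omega_0,\dots,\omega_K$, extended by zero to $\ell^2(\Gamma)$. Since $\|A_0\|\le2$, we may take $A=cI-\frac r2A_0$. The tree execution is

$$x^{k+1}=\lambda S_kx^k-\alpha cx^k+\frac{\alpha r}2A_0x^k .$$

By induction, $x^k$ is supported on words of length at most $k$. It follows that $x^{k+1}(\omega_{k+1})=(\lambda+\alpha r/2)\,x^k(\omega_k)$, which proves the bound. Here $g^*=0$, so the functions built in Lemma 1 all satisfy $\nabla f_i(0)=0$.

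(ii) Put $\kappa=N/(N-1)$. On centered vectors, $\mathbb EP_k=-I/(N-1)$. Conditionally on the past, we thus have

$$\mathbb E\|x_\perp^{k+1}\|_N^2\le\kappa\big(\lambda^2\|x^k_\perp\|_N^2+\alpha^2\|g^k_\perp\|_N^2\big).$$

Since $g^*=0$, the Cauchy–Schwarz inequality with weights $c$ and $r$ gives

$$\|g^k_\perp\|_N^2\le L^2\|x_\perp^k\|_N^2-\frac Lr\Delta^k .$$

Let $V^k=\|\bar x^k\|^2+\frac\rho{\kappa\alpha L}\|x^k_\perp\|_N^2$. When these inequalities are combined with (10), the terms in $\Delta^k$ cancel. We obtain

$$\mathbb EV^{k+1}\le\max\{\rho^2,\ \kappa(\lambda^2+\alpha^2L^2)\}\ \mathbb EV^k. \qquad∎$$

For small $\delta$, the interval $4\delta/(L-\mu)<\alpha<\sqrt{1-\lambda^2}/L$ is nonempty. In this interval and on large networks, every fixed instance with a common minimizer converges in mean square. Yet, for each $K$, a proportion of the schedules tending to one admits such an instance whose error is exponential in $K$. Hence $w_{\rm gos}$ cannot be obtained by taking expectations over the network.

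### B. DIGing

For DIGing, the improvement over the spectral bound is unbounded as $\delta\to0$, and we determine the order of the new threshold. Part (i) below is a known instability (see, e.g., [9]), included for comparison.

**Theorem 4 (DIGing).** *In the following statements, $C>0$ denotes a constant independent of $K$.*

*(i) If $\alpha L>\delta^2/2$, then $w_{\rm spec}(K)$ grows exponentially.*

*(ii) If $0<\alpha L\le\delta^{3/2}/6$, then*

$$D^2(1-\alpha\mu)^{2K}\le w_{\rm gos}(K)\le C(1-\alpha\mu)^{2K}.$$

*(iii) For every $\alpha>0$,*

$$w_{\rm gos}(K)\ge C^{-1}\big(\lambda^2+(2\lambda^4\alpha^2L^2)^{1/3}\big)^K .$$

*In particular, $w_{\rm gos}(K)$ grows exponentially if $\alpha L\ge2\delta^{3/2}/\lambda^2$.*

*Proof.* Put $a=\alpha L$.

(i) Take $W^{(1)}$, $f_i(x)=Lx^2/2$, and a small nonzero centered $x^0$. The iterates follow a linear recurrence with characteristic polynomial $(z+\lambda)^2+a(z-1)$. This polynomial equals $\delta^2-2a<0$ at $z=-1$ and is positive at $z=1$. So one root lies below $-1$ and the other lies in $(-1,1)$. Finally, $x^1=(-\lambda-a)x^0$, and $-\lambda-a$ is not a root. The unstable mode is therefore present.

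(ii) Identical agents with $f_i(x)=\mu x^2/2$ give the lower bound. For the upper bound, fix $K$ and a sequence of matchings satisfying (G1) and (G2). By the proof of Theorem 2, it suffices to bound all executions for large $N$.

Let $U_k=P_{k-1}\cdots P_0$ and $\tau_k=U_k^{-1}P_kU_k$. The substitution

$$s_k\mapsto s_0\cdots s_{k-1}\,s_k\,s_{k-1}\cdots s_0$$

is an automorphism of $\Gamma$, being a composition of maps that conjugate one generator by a word in the others. Automorphisms permute the basis of $\ell^2(\Gamma)$, so they preserve the norms of polynomials in the $S_k$. By (6) and (G2), for all large $N$,

$$\Big\|\sum_{k=l}^{t-1}\tau_k\Big|_{\mathbf 1^\perp}\Big\|\le2\sqrt{t-l}\qquad(0\le l<t\le K). \tag{11}$$

The case $t-l=1$ is trivial, as $\tau_l$ is orthogonal.

Set $\tilde x^k=U_k^{-1}x_\perp^k$ and $\tilde y^k=U_k^{-1}y^k_\perp$. DIGing becomes

$$\tilde x^{k+1}=\lambda\tilde x^k-\alpha\tau_k\tilde y^k,\qquad\tilde y^{k+1}=\lambda\tilde y^k+b^{k+1},$$

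where $b^k=U_k^{-1}(g^k-g^{k-1})_\perp$ for $k\ge1$, and $b^0=\tilde y^0=g^0_\perp$. Solving these recursions gives

$$\tilde x^t=\lambda^t\tilde x^0-\alpha\sum_{l<t}\lambda^{t-1-l}\Big(\sum_{k=l}^{t-1}\tau_k\Big)b^l .$$

With (11), we get

$$\|x^t_\perp\|_N\le\lambda^tD+2\alpha\sum_{l<t}\sqrt{t-l}\ \lambda^{t-1-l}\|b^l\|_N . \tag{12}$$

Fix $t\le K$ and write $|z|^2=\sum_{k=0}^t\rho^{-2k}\|z^k\|_N^2$. The step-size condition implies $\rho\ge5/6$ and $\rho-\lambda\ge5\delta/6$. By the Cauchy–Schwarz inequality, with $\theta=\lambda/\rho$,

$$\sum_{j\ge1}\sqrt j\,\lambda^{j-1}\rho^{-j}\le\frac1\rho\Big(\sum_{j\ge1} j\theta^{j-1}\Big)^{1/2}\Big(\sum_{j\ge1}\theta^{j-1}\Big)^{1/2}=\frac{\rho^{1/2}}{(\rho-\lambda)^{3/2}} .$$

Put $X=|x_\perp|$ and $Y=|e_\perp|$. Then

$$|b|\le E+\frac2\rho\,|(g-g^*)_\perp|\le E+\frac2\rho(cX+Y).$$

Young's convolution inequality applied to (12) yields

$$X\le C_0+\gamma(cX+Y),\qquad\gamma=\frac{4\alpha}{\rho^{1/2}(\rho-\lambda)^{3/2}},$$

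where $C_0$ does not depend on $t$, $K$ or $N$. We have $\gamma L\le\frac46\left(\frac65\right)^2<1$. Hence $Y\ge r'X-C_0/\gamma$, where $r'=1/\gamma-c>r$.

Now multiply (10) by $\rho^{-2(k+1)}$ and sum over $k\le t$. For $t=K$, define $\bar x^{K+1}=\bar x^K-\alpha\bar g^K$. This gives

$$0\le\frac{\|\bar x^{t+1}\|^2}{\rho^{2(t+1)}}\le D^2+\frac\alpha{\rho r}\Big(r^2X^2-\max\{0,\ r'X-C_0/\gamma\}^2\Big).$$

As a function of $X\ge0$, the right-hand side is bounded above and tends to $-\infty$. Both $X$ and $\rho^{-(t+1)}\|\bar x^{t+1}\|$ are therefore bounded independently of $t$, $K$ and $N$. The choices $t=K$ and $t=K-1$ bound $\rho^{-K}\|x^K_\perp\|_N$ and $\rho^{-K}\|\bar x^K\|$ respectively.

(iii) Take the tree execution with $A=LI$, and put $u^k=y^k/L$. Then

$$x^{k+1}=\lambda S_kx^k-au^k,\qquad u^{k+1}=\lambda S_k(x^k+u^k)-(x^k+au^k).$$

The vectors $x^k$ and $u^k$ are supported on words in $s_0,\dots,s_{k-1}$. Both are thus orthogonal to $S_kx^k$ and $S_ku^k$. The quantities $X_k=\|x^k\|^2$, $Z_k=\langle x^k,u^k\rangle$ and $Y_k=\|u^k\|^2$ all start at $D_0^2$ and satisfy

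$$\begin{aligned}
X_{k+1}&=\lambda^2X_k+a^2Y_k,\\
Z_{k+1}&=\lambda^2(X_k+Z_k)+aZ_k+a^2Y_k,\\
Y_{k+1}&=\lambda^2(X_k+2Z_k+Y_k)+X_k+2aZ_k+a^2Y_k .
\end{aligned}$$

In the order $(X,Z,Y)$, the matrix of this recursion is entrywise at least

$$\lambda^2I+\begin{pmatrix}0&0&a^2\\ \lambda^2&0&0\\0&2\lambda^2&0\end{pmatrix}.$$

This nonnegative matrix has a positive eigenvector with eigenvalue $\lambda^2+(2\lambda^4a^2)^{1/3}$. The initial vector dominates a positive multiple of that eigenvector, which proves the bound. If $a\ge2\delta^{3/2}/\lambda^2$, the eigenvalue is at least $\lambda^2+2\delta=1+\delta^2$. ∎

The experiments of [1] found the same spectral worst-case for DIGing with constant and with time-varying matrices. On typical networks the two cases differ. For $\delta^2/2<\alpha L\le\delta^{3/2}/6$, keeping a single matrix of the form (9) leads to divergence, by the argument of part (i), since this matrix has the eigenvalue $-\lambda$. Redrawing it at each iteration gives, in the large-network limit, the rate of centralized gradient descent with the same step-size.

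## V. Conclusion

We have computed the large-network limit of the exact performance estimation problem for two kinds of typical networks. For a uniformly random constant matrix of the spectral class, or a random regular graph, the limit is the spectral bound of [1]. For networks built from random matchings, it is obtained by replacing the spectral constraints (2) with (4). Section IV shows that the resulting value can differ exponentially both from the spectral bound and from guarantees in expectation.

Our limits let $N$ grow at a fixed horizon, and the instances that we construct have a dimension that grows with $N$. Rates of convergence in $N$, instances of bounded dimension, and criteria based on the worst agent remain open.
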